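# Online Dynamic Programming by Pricing Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret bounds of Rahmanian, Warmuth and Vishwanathan (2017) for learning the solutions of a min-sum dynamic program. The algorithms and the constants are unchanged. We describe Component Hedge by one *price* per subproblem and follow the price of the complete problem. The loss of the learner bounds this price from below, and the loss of the best solution bounds it from above. The proof needs neither the Generalized Pythagorean Theorem nor an estimate of the divergence to the best solution. The bound for Expanded Hedge follows from the case of a single decision. The same argument also covers a finite price-raising rule that replaces the projections.

## 1 Introduction

A min-sum dynamic program gives each subproblem $v$ the value

$$\mathrm{OPT}(v)=\min_{m=(v,U)}\Big\{\ell_m+\sum_{u\in U}\mathrm{OPT}(u)\Big\}.$$

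Here the decision $m$ costs $\ell_m$ and reduces $v$ to the subproblems in $U$. Base cases have value zero, since their costs can be charged to the decisions leading to them. For binary search trees, for example, $v$ is an interval of keys, $m$ selects its root, and $U$ holds the two remaining intervals.

In the online problem the recurrence stays fixed for $T$ trials while the costs vary. The learner commits to a solution before seeing the costs of each trial. Its *regret* is its expected total loss minus the total loss $L^*$ of the best fixed solution.

Rahmanian, Warmuth and Vishwanathan (2017), abbreviated RWV, encode solutions as *multipaths* and learn them with Component Hedge (CH). Let $M$ be the set of decisions, and suppose that a solution makes at most $D$ decisions. Their main theorem bounds the regret of CH by

$$\sqrt{2L^*B}+B,\qquad B=D(\log|M|+\log D).$$

If no solution repeats a decision, then $B=D\log|M|$ suffices.

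We prove this theorem by attaching a price $y_v$ to each subproblem. With learning rate $\eta$, the final price of the complete problem $s$ satisfies

$$(1-e^{-\eta})\,L_{\mathrm{CH}}\;\le\;y_s\;\le\;\eta L^*+B, \tag{1}$$

where $L_{\mathrm{CH}}$ is the expected total loss of CH. The left inequality holds because the prices maximize a potential, and keeping the old prices is always an option. The right one holds because the prices obey the inequalities of the offline recurrence, up to $B/D$ per decision.

**Paper Outline.** Section 2 reviews the existing proof and the ideas that we borrow. Section 3 contains the whole new proof, first for CH and then for Expanded Hedge. Section 4, which those proofs do not need, removes the projections. Section 5 compares the two proofs.

## 2 Background

### 2.1 Expanded Hedge and Component Hedge

Hedge (Littlestone and Warmuth, 1994; Freund and Schapire, 1997) keeps an exponential weight for each expert. *Expanded Hedge* (EH) takes the solutions as the experts. Takimoto and Warmuth (2003) implemented it for paths by weight pushing (see Mohri, 2009). *Component Hedge* (Koolen, Warmuth and Kivinen, 2010) keeps a weight for each component, and restores feasibility after each update by a relative entropy projection. RWV extend both algorithms to multipaths. The underlying flow formulation of dynamic programming goes back to Martin, Rardin and Campbell (1990).

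### 2.2 Primal vs Dual Analyses

The simplest earlier proof that we know is the usual mirror descent argument, which RWV follow. It tracks the relative entropy between the best solution and the current weights. The Generalized Pythagorean Theorem shows that projections do not increase this quantity. Its initial value is bounded by a second use of that theorem and a direct estimate (see also Rahmanian, Helmbold and Vishwanathan, 2018).

Our argument works on the dual side, and its ingredients have precedents.

- Proving online bounds by dual ascent and weak duality is the method of Shalev-Shwartz and Singer (2007). To our recollection, Kuzmin and Warmuth (2007) also reuse the previous trial's multipliers in a dual potential, for online PCA.
- Our potential is the standard dual of an entropy-regularized linear program (see Peyré, 2026, Proposition 2.1). Zimin and Neu (2013) compute projections for Markov decision processes through such a dual.
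- Helmbold and Warmuth (2009) exploit the fact that row and column scalings affect all permutations equally. Identity (2) below plays that role here.
- The learning rate is tuned as in Freund and Schapire (1997).

Our contribution is the reduction of the multipath theorem to (1), together with the algorithm of Section 4. No result from these papers is assumed below.

## 3 Learning Multipaths

We use the model of RWV. Logarithms are natural.

**Definition 1 (Multi-DAG).** A *multi-DAG* has a finite vertex set $V$ and a set $M$ of *multiedges* $m=(v,U)$, with $v\in V$ and $U\subseteq V$. Such a multiedge *leaves* $v$ and *enters* each $u\in U$. The arcs $v\to u$ obtained in this way must form an acyclic graph. Exactly one vertex, the *source* $s$, is entered by no multiedge, so every vertex is reachable from $s$. A vertex that no multiedge leaves is a *sink*.

**Definition 2 (Unit Flow and Multipath).** For $x\in\mathbb R_{\ge0}^M$, let $x_{\rm out}(v)$ and $x_{\rm in}(v)$ be the sums of $x_m$ over the multiedges leaving and entering $v$. At the source we set $x_{\rm in}(s):=1$ instead. We call $x$ a *unit flow* if $x_{\rm out}(v)=x_{\rm in}(v)$ at every non-sink. A *multipath* is an integer unit flow.

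**Multipath Learning Problem.** In trial $t$ the learner draws a multipath $\pi$, sees $\ell^t\in[0,1]^M$, and pays $\pi\cdot\ell^t$. Write $L^t=\ell^1+\dots+\ell^t$ and $L^*=\min_\pi\pi\cdot L^T$. Let $D$ and $k$ satisfy

$$\|\pi\|_1\le D\quad\text{and}\quad\|\pi\|_\infty\le k\qquad\text{for every multipath }\pi.$$

One can always take $k=D$, and one can take $k=1$ if the multipaths are bit vectors. We assume that there are at least two multipaths, since otherwise the regret is zero.

**Prices.** A *price vector* is a vector $y\in\mathbb R^V$ that vanishes on the sinks. Its *drop* along $m=(v,U)$ is

$$(Ay)_m:=y_v-\sum_{u\in U}y_u.$$

Every unit flow $x$ satisfies

$$x\cdot Ay=y_s. \tag{2}$$

Indeed, the coefficient of $y_s$ on the left is $x_{\rm out}(s)=1$. For any other non-sink $v$, the coefficient of $y_v$ is $x_{\rm out}(v)-x_{\rm in}(v)=0$.

**Prediction.** Given positive weights $w$, the sampler of RWV begins by visiting $s$. A visit to a non-sink $v$ picks $m=(v,U)$ with probability $w_m/w_{\rm out}(v)$, and then visits each $u\in U$ with fresh randomness. We call one execution a *run*. Each visit to a non-sink makes one pick, so the vector of pick counts is a multipath, denoted $\mathrm{Sample}(w)$.

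**Lemma 3.** *If $f$ is a positive unit flow, then $\mathrm{Sample}(f)$ has mean $f$. In particular, $f_m\le k$ for all $m$.*

**Proof.** Fix $\ell\in\mathbb R^M$, and let $J_v$ be the expected loss of a run started at $v$. Then $J$ is a price vector, and conditioning on the first pick gives

$$f_{\rm out}(v)\,J_v=\sum_{m=(v,U)}f_m\Big(\ell_m+\sum_{u\in U}J_u\Big).$$

Summing over the non-sinks gives $f\cdot AJ=f\cdot\ell$. By (2), this says that $J_s=f\cdot\ell$. Since $\ell$ was arbitrary, the mean is $f$. ∎

### 3.1 Component Hedge on Multipaths

The *projection* of a positive vector $g$ is the unit flow $x$ that minimizes

$$\Delta(x\|g)=\sum_m\Big(x_m\log\frac{x_m}{g_m}+g_m-x_m\Big).$$

This quantity is nonnegative and vanishes only at $x=g$, so a positive unit flow is its own projection.

CH starts from the projection $f^0$ of the vector with all entries $1/|M|$. In trial $t$ it predicts with $\mathrm{Sample}(f^{t-1})$. It then lets $f^t$ be the projection of $(f^{t-1}_me^{-\eta\ell^t_m})_{m\in M}$.

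To describe CH by prices, define weights and a potential:

$$w^t_m(y):=\frac1{|M|}\exp\big((Ay)_m-\eta L^t_m\big),\qquad \Phi_t(y):=y_s-\sum_m w^t_m(y).$$

**Lemma 4.** *Each $\Phi_t$ attains its maximum at some price vector $y^t$, and $f^t=w^t(y^t)$.*

**Proof.** Take a positive unit flow $x$, such as the mean of $\mathrm{Sample}(\mathbf 1)$. By (2), with $z=Ay$,

$$\Phi_t(y)=\sum_m\big(x_mz_m-w^t_m(0)\,e^{z_m}\big).$$

Each summand is continuous and tends to $-\infty$ as $|z_m|\to\infty$. Hence the sum attains a maximum on the subspace $\{Ay\}$. At a maximizer $y^t$, the derivative $\partial\Phi_t/\partial y_v=w^t_{\rm in}(v)-w^t_{\rm out}(v)$ vanishes for every non-sink $v$. So $w^t(y^t)$ is a unit flow.

It remains to recognize this flow. By (2), changing $y$ changes $\Delta(x\|w^t(y))$ by the same amount for every unit flow $x$. Thus all the vectors $w^t(y)$ have the same projection, which must be $w^t(y^t)$. CH first projects $w^0(0)$, and by induction it projects $w^t(y^{t-1})$ in trial $t$. ∎

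**Regret Bound.** The choices $k=D$ and $k=1$ below give the two statements of the main theorem of RWV (their Section 3.2).

**Theorem 5.** *Let $B=D\log(k|M|)$. For every $\eta>0$, the final prices $y=y^T$ satisfy (1). With $\eta=\log(1+\sqrt{2B/L^*})$,*

$$\mathcal R_{\mathrm{CH}}=L_{\mathrm{CH}}-L^*\le\sqrt{2L^*B}+B.$$

*As usual, for $L^*=0$ this tuning means the limit $\eta\to\infty$.*

**Proof.** *The price is large.* The new prices are at least as good as the old ones, so

$$\Phi_t(y^t)-\Phi_{t-1}(y^{t-1})\;\ge\;\Phi_t(y^{t-1})-\Phi_{t-1}(y^{t-1})=\sum_mf^{t-1}_m\big(1-e^{-\eta\ell^t_m}\big)\;\ge\;(1-e^{-\eta})\,f^{t-1}\cdot\ell^t. \tag{3}$$

The last step is the concavity of $1-e^{-\eta\ell}$ on $[0,1]$. By Lemma 3, $f^{t-1}\cdot\ell^t$ is the expected loss in trial $t$. At the start, $\Phi_0(y^0)\ge\Phi_0(0)=-1$. At the end, $\Phi_T(y^T)\le y^T_s-1$, because the weights leaving $s$ already sum to one. Summing (3) over the trials gives the left half of (1).

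*The price is small.* By Lemmas 3 and 4, $w^T_m(y^T)\le k$. Taking logarithms,

$$(Ay^T)_m\le\eta L^T_m+\log(k|M|). \tag{4}$$

Take the inner product with the best multipath. By (2), the result is $y^T_s\le\eta L^*+B$, the right half of (1).

*Tuning.* Write $e^\eta=1+r$. Since $\eta<\sinh\eta=(1-e^{-\eta})(1+r/2)$,

$$L_{\mathrm{CH}}\le\frac{\eta L^*+B}{1-e^{-\eta}}\le\Big(1+\frac r2\Big)L^*+\Big(1+\frac1r\Big)B. \tag{5}$$

Now put $r=\sqrt{2B/L^*}$. ∎

**Remark.** If only an upper bound on $L^*$ is known in advance, (5) gives the same regret bound with that upper bound in place of $L^*$.

### 3.2 Expanded Hedge on Multipaths

Fix a list of $\mathcal N$ multipaths in which every multipath appears. In trial $t$, EH draws an entry $\pi$ with probability proportional to $\exp(-\eta\,\pi\cdot L^{t-1})$. Listing each multipath once gives the theorem in Section 3.1 of RWV.

**Theorem 6.** *With a tuned learning rate, $\mathcal R_{\mathrm{EH}}\le\sqrt{2L^*D\log\mathcal N}+D\log\mathcal N$.*

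**Proof.** Join a new source to $\mathcal N$ sinks, with one edge for each entry $\pi$. Give that edge the loss $\pi\cdot\ell^t/D\in[0,1]$. On this graph a price rescales all weights equally, so by Lemma 4, CH with rate $D\eta$ is EH with rate $\eta$. Apply Theorem 5 with $B=\log\mathcal N$ and best loss $L^*/D$, and multiply by $D$. ∎

**Weight Pushing.** The fast implementation of EH is another choice of prices. Working upward from the sinks, set

$$y_v=-\log\sum_{m=(v,U)}\exp\Big(-\eta L^t_m-\sum_{u\in U}y_u\Big),\qquad g_m=\exp\big((Ay)_m-\eta L^t_m\big).$$

This takes $O(c|M|)$ operations if $|U|<c$ for all multiedges. It makes $g_{\rm out}(v)=1$ at every non-sink. By (2), a run with counts $\pi$ therefore has probability

$$\prod_mg_m^{\pi_m}=e^{y_s}\exp(-\eta\,\pi\cdot L^t).$$

So $\mathrm{Sample}(g)$ is EH on the list with one entry per run. Every multipath is on this list: its counts can be handed out to the visits in topological order.

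**Remark.** A run visits a non-sink $v$ at most $k$ times. Indeed, no visit to $v$ lies below another, so all of them could be made to pick the same multiedge. For $k=1$, runs and multipaths therefore correspond one to one. In general they do not: two visits with two choices each give four runs but three count vectors. The weight pushing recursion of RWV also sums over runs. When Theorem 6 is applied to that implementation, $\mathcal N$ should be read as the number of runs.

## 4 Application: Component Hedge without Projections

RWV compute each projection by an infinite iteration, and note that stopping it early adds to the regret. The proof of Theorem 5 hardly needs exact maximizers. It needs price changes that do not lower the potential, weights that stay below $k$, and predictions whose mean is not much larger than the weights. A rule in the spirit of the auction algorithm (Bertsekas, 1988) provides all three.

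**Price Raising.** Fix $\varepsilon>0$ and start with $y=0$. Let $w$ denote $w^t(y)$ for the current $t$ and $y$. Predict with $\mathrm{Sample}(w)$. Before the first trial and after every trial, execute this loop:

> While some non-sink $v$ has $e^{\varepsilon}w_{\rm out}(v)<\min\{w_{\rm in}(v),k\}$, add $\varepsilon$ to $y_v$.

**Theorem 7.** *Let $\lambda=\log(k|M|)$ and $B=D\lambda$. Over $T$ trials, each price is raised at most $D(\eta T+\lambda)/\varepsilon$ times. The expected total loss is at most*

$$e^{\varepsilon D}\,\frac{\eta L^*+B+\varepsilon}{1-e^{-\eta}}.$$

**Proof.** *The prices are small.* Initially $w_{\rm out}(v)\le1$. Only a raise at $v$ increases this sum, and the rule keeps it at most $k$. Hence $(Ay)_m\le\eta L^T_m+\lambda$ at all times. As before, $y_s\le\eta L^*+B$.

A run started at $v$ is part of some run started at $s$, so it makes at most $D$ picks. Adding the drops along it gives $y_v\le D(\eta T+\lambda)$. This bounds the number of raises.

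*The source price is large.* A raise at $v$ multiplies the weights leaving $v$ by $e^\varepsilon$ and those entering $v$ by $e^{-\varepsilon}$. It therefore increases the potential by at least

$$(1-e^{-\varepsilon})\big(w_{\rm in}(v)-e^\varepsilon w_{\rm out}(v)\big)>0.$$

For $v=s$ this uses $\varepsilon\ge1-e^{-\varepsilon}$. Let $\tilde w^t$ be the weights used for prediction in trial $t$. As in (3), the losses of that trial increase the potential by at least $(1-e^{-\eta})\,\tilde w^t\cdot\ell^t$. The potential starts at $-1$, and at the end $w_{\rm out}(s)\ge e^{-\varepsilon}\ge1-\varepsilon$. Thus

$$(1-e^{-\eta})\sum_t\tilde w^t\cdot\ell^t\le y_s+\varepsilon\le\eta L^*+B+\varepsilon.$$

*Prediction.* Suppose that the loop has stopped, and let $x$ be the mean of $\mathrm{Sample}(w)$. It remains to show that $x\le e^{\varepsilon D}w$.

For a non-sink $v$, let $d(v)$ be the largest number of vertices on a directed path from $s$ to $v$. Some run makes a pick at each of them, so $d(v)\le D$. We show by induction on $d(v)$ that $x_m\le e^{\varepsilon d(v)}w_m$ for every $m$ leaving $v$.

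The expected number of visits to $v$ is $x_{\rm in}(v)$, which is at most $k$ by the remark in Section 3.2. Apply the induction hypothesis to the multiedges entering $v$, or use $x_{\rm in}(s)=w_{\rm in}(s)=1$ if $v=s$. Together with the stopping condition, this gives

$$x_{\rm in}(v)\le e^{\varepsilon(d(v)-1)}\min\{w_{\rm in}(v),k\}\le e^{\varepsilon d(v)}\,w_{\rm out}(v).$$

Since $x_m=w_m\,x_{\rm in}(v)/w_{\rm out}(v)$, the induction is complete. ∎

**Regret Bounds.** For $L^*>0$, the second inequality in (5) is strict. A small enough $\varepsilon$, depending only on $L^*$, $B$ and $D$, therefore gives exactly the bound of Theorem 5 with finitely many steps.

A much larger $\varepsilon$ costs only a constant factor. Take

$$r=\sqrt{2B/\max\{L^*,B\}},\qquad \eta=\log(1+r),\qquad \varepsilon=\eta/D.$$

Here $r\le\sqrt2$ and $B\ge\log2$. As in (5), the expected loss is at most

$$(1+r)\Big[\Big(1+\frac r2\Big)(L^*+1)+\Big(1+\frac1r\Big)B\Big]=L^*+O\big(\sqrt{L^*B}+B\big).$$

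Since $L^*\le DT$, we have $\lambda/\eta=O(T+\lambda)$, so each price is raised $O(D^2(T+\lambda))$ times. Each weight depends on at most $c$ prices and contributes to at most $c$ inflows and outflows. If we maintain these sums and a list of the vertices that satisfy the loop condition, the total cost is $O(c^2D^2|M|(T+\lambda))$ operations on real numbers.

For binary search trees on $n$ keys, $D=n$, $k=1$, $c=3$ and $|M|=O(n^3)$. The regret is $O(\sqrt{L^*n\log n}+n\log n)$, and the amortized cost is $O(n^5)$ per trial once $T\ge\log n$.

## 5 Conclusions and Future Work

Both regret theorems of RWV follow from two bounds on one price. The table shows what replaces each step of their analysis. The concavity bound in (3) and the tuning in (5) are common to both proofs.

| Step | RWV | This paper |
|---|---|---|
| Progress in a trial | General CH bound, based on the Pythagorean Theorem | Keep the old prices |
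| Initial projection | Pythagorean Theorem again | $\Phi_0(0)=-1$ |
| Best solution | Divergence estimates for counts and for bits | $f_m\le k$ and identity (2) |
| Description of the projection | Local Lagrange computations and Bregman's convergence theorem | One vanishing gradient and identity (2) |
| Mean of the sampler | Induction over the vertices | Identity (2) |
| Weight pushing | Expansion of the partition functions | Identity (2) |

Two questions remain.

- Price raising costs a factor of $O(cD^2)$ more per trial than weight pushing. We do not know whether the regret of CH can be achieved with $O(c|M|)$ operations per trial.
- The last step of the proof of Theorem 7 relies on nonnegative losses. Signed losses would seem to require lowering prices as well, and then the final prices no longer count the steps.
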